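# Linear Query Lower Bounds for Max-Cut Below the Goemans–Williamson Ratio, and for Its SDP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-definite programming (SDP) relaxations of graph cut problems can be compressed by aggregating constraints and by restricting the label matrix to a subspace. This suggests that their accuracy might be available to an algorithm that reads only a vanishing fraction of a sparse graph. We prove that it is not.

On graphs with $n$ vertices and maximum degree 90, approximating the maximum cut within ratio 0.867 requires $\Omega(n)$ adaptive neighbor queries. This ratio lies below the Goemans–Williamson ratio 0.878, which is attainable in polynomial time. To our knowledge, the previous linear lower bound applied only to ratios above 16/17. For maximum degree 168, the SDP value itself requires $\Omega(n)$ queries at ratio 0.89, as does every relaxation between the maximum cut and its spectral bound.

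Both results come from a threshold for $\Delta$-regular multigraphs at the eigenvalue $(\Delta-1)^{3/4}+(\Delta-1)^{1/4}$. Any SDP solution beyond it can be detected, against nearly Ramanujan graphs, with $n^{1-\Omega(1)}$ queries. At integer eigenvalues of the parity of $\Delta$ between the Ramanujan bound and the threshold, linearly many queries are necessary.

**Keywords:** max-cut, semi-definite programming, spectral relaxation, normalized cut, query complexity, property testing

## 1. Introduction

Consider a graph $G$ on $n$ vertices with adjacency matrix $\mathbf A$ and diagonal degree matrix $\mathbf D$. Its maximum cut and the two standard relaxations are

$$
\mathrm{mc}(G)=\max_{\mathbf y\in\{-1,1\}^n}\tfrac14\mathbf y'(\mathbf D-\mathbf A)\mathbf y,\qquad
\mathrm{sdp}(G)=\max_{\mathbf\Gamma\succeq0,\ \mathrm{diag}(\mathbf\Gamma)=\mathbf 1}\tfrac14\langle\mathbf\Gamma,\mathbf D-\mathbf A\rangle,
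$$

and $\mathrm{spec}(G)=\frac n4\lambda_{\max}(\mathbf D-\mathbf A)$. They satisfy $\mathrm{mc}\le\mathrm{sdp}\le\mathrm{spec}$, and Goemans and Williamson (1995) proved that $\mathrm{mc}\ge0.878\,\mathrm{sdp}$.

**Fast relaxations** De Bie and Cristianini (2006) studied how to exchange the accuracy of such relaxations for speed. Their *cascade* keeps only the constraints $\mathbf W'\mathrm{diag}(\mathbf\Gamma)=\mathbf W'\mathbf 1$. Its value lies between sdp and spec whenever $\mathbf 1$ is in the column space of $\mathbf W$. Their *subspace trick* confines $\mathbf\Gamma$ to the span of a few vectors. They asked for good choices of $\mathbf W$ that are cheap to compute.

The compressed programs can be far smaller than the graph. We therefore study the extreme end of the trade-off: how much accuracy can remain if the whole computation, including the choice of $\mathbf W$ and of the subspace, inspects $o(n)$ vertices?

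**Queries** We use the bounded-degree model of Goldreich and Ron (2002). An algorithm knows $n$ and the degree bound, and a query returns the neighbor list of a vertex. The algorithm may be adaptive and randomized, and our lower bounds allow it unlimited computation. It approximates $Q(G)$ *within ratio* $\alpha$ if its output lies in $[\alpha Q(G),Q(G)]$ with probability at least 2/3. A task *requires $\Omega(n)$ queries* if, for some $\delta>0$ and infinitely many $n$, it cannot be done with $\delta n$ queries.

### 1.1 Known Bounds

Bogdanov et al. (2002) proved that ratios above $16/17\approx0.941$ for max-cut require $\Omega(n)$ queries. For ratios near 1/2, lower bounds of the form $n^{1/2+c}$ are due to Yoshida (2011) and Chiplunkar et al. (2018).

On the algorithmic side, Peng and Yoshida (2023) beat ratio 1/2 on expanders with sublinearly many queries. Fei and Rubinfeld (2026) used the SDP to analyze bipartiteness testing, and Yoshida (2026) gave a tolerant tester without expansion assumptions. Fei (2025, Question 1.13) asks for the query complexity of gap problems of this kind, and discusses the parallel with polynomial-time approximability.

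Ratios above the Goemans–Williamson constant are hard under the unique games conjecture (Khot et al., 2007), and NP-hardness has been announced (OpenAI, 2026). Our lower bound lies on the other side of that constant. The hard instances can be told apart by one eigenvalue computation once the graph has been read.

### 1.2 Paper Outline

- Section 2 states the threshold theorem for regular multigraphs, proves its algorithmic half by a sampled subspace trick, and describes the hard instances.
- Section 3 proves the linear lower bound. Its main tool is a supermartingale that controls all posterior correlations under adaptive queries. A combinatorial estimate is deferred to Appendix A.
- Section 4 derives the ratios 0.867 and 0.89. It also treats cuts close to half of the edges, and the normalized cut.

## 2. A Threshold for Regular Graphs

In Sections 2 and 3, graphs are $\Delta$-regular multigraphs with $\Delta\ge3$ fixed. A loop adds 2 to the diagonal of $\mathbf A$. Put

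$$
b=\Delta-1,\qquad \theta_\Delta=b^{3/4}+b^{1/4},\qquad \bar{\mathbf A}=\mathbf A-\tfrac\Delta n\mathbf{11}'.
$$

Note that $2\sqrt b<\theta_\Delta<\Delta$. We call $G$ *$\eta$-Ramanujan* if $\|\bar{\mathbf A}\|\le2\sqrt b+\eta$. We call it *$\kappa$-structured* if $|\langle\mathbf\Gamma,\bar{\mathbf A}\rangle|\ge\kappa n$ for some $\mathbf\Gamma\succeq0$ with unit diagonal.

**Theorem 1**

*(a) If $\kappa>\theta_\Delta$, there are $\eta,\delta>0$ and a polynomial-time algorithm that distinguishes $\eta$-Ramanujan graphs from $\kappa$-structured graphs with $O(n^{1-\delta})$ queries.*

*(b) Let $\kappa$ be an integer with $\kappa\equiv\Delta \pmod 2$ and $2\sqrt b<|\kappa|<\theta_\Delta$. For every small $\eta>0$, it requires $\Omega(n)$ queries to distinguish $\eta$-Ramanujan graphs from graphs having a vector $\mathbf y\in\{-1,1\}^n$ with $\mathbf 1'\mathbf y=0$ and $\mathbf{Ay}=\kappa\mathbf y$.*

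The graphs in (b) are $|\kappa|$-structured, with $\mathbf\Gamma=\mathbf{yy}'$.

### 2.1 Above the Threshold: A Sampled Subspace

The algorithm compares explorations from different vertices, in the spirit of collision-based expansion testing (Goldreich and Ron, 2011). The estimate for random submatrices follows Rudelson and Vershynin (2007).

**Proof of Theorem 1(a)** Fix $\kappa'\in(\theta_\Delta,\kappa)$, put $\rho=2\sqrt b+\eta$, and define $g>1$ by $g+1/g=2\kappa'/\rho$. For small $\eta$ we have $g>b^{1/4}$. Fix $h\in(b^{1/4},g)$. Let $r=\lfloor c\log n\rfloor$ for a small $c>0$, and put

$$
\mathbf R=\mathsf T_r(\bar{\mathbf A}/\rho),\qquad \mathbf S=\mathbf R^2,\qquad \pi=h^{-4r},
$$

where $\mathsf T_r$ is the Chebyshev polynomial. The matrix $\mathbf R$ differs from $\mathsf T_r(\mathbf A/\rho)$ by a known multiple of $\mathbf{11}'$. Hence one column of $\mathbf R$ costs $O(b^r)$ queries.

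Draw independent sets $I,J$, each containing every vertex independently with probability $\pi$. Compute the corresponding columns of $\mathbf R$, and solve the SDP

$$
V=\max\Big\{\sum_{i\in I,\,j\in J}\mathbf S(i,j)\,\mathbf u_i'\mathbf v_j:\ \|\mathbf u_i\|=\|\mathbf v_j\|=1\Big\}.
$$

We stop in the unlikely event that $|I|+|J|>4\pi n$. The number of queries is then $O(\pi nb^r)=O(n^{1-\delta})$, because $h^4>b$.

Suppose that $G$ is $\eta$-Ramanujan, so that $\|\mathbf S\|\le1$. Fix $J$, let $\mathbf t$ range over sign vectors supported on $J$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle give

$$
\mathbb E\max_{\mathbf t}\sum_{i\in I}|(\mathbf{St})_i|
\le\pi\max_{\mathbf t}\|\mathbf{St}\|_1+2\sum_{j\in J}\mathbb E\Big|\sum_{i\in I}\epsilon_i\mathbf S(i,j)\Big|
\le\pi\sqrt{n|J|}+2\sqrt\pi\,|J|.
$$

By Grothendieck's inequality (see Alon and Naor, 2006), $V$ is at most twice the maximum on the left. Thus $\mathbb EV\le6\pi^{3/2}n$.

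Suppose instead that $G$ is $\kappa$-structured, with witness $\mathbf\Gamma$. The numbers $\mathbf v'\mathbf\Gamma\mathbf v/n$, over an orthonormal eigenbasis of $\bar{\mathbf A}$, form a probability distribution. It gives mass at least $(\kappa-\kappa')/\Delta$ to eigenvalues of modulus at least $\kappa'$. Hence $\langle\mathbf\Gamma,\mathbf S\rangle=\Omega(ng^{2r})$.

Now $V\ge\sum_{i\in I,j\in J}\mathbf S(i,j)\mathbf\Gamma(i,j)$, and this sum has mean $\Omega(\pi^{3/2}n(g/h)^{2r})$. The rows of $\mathbf S$ have 1-norm $e^{O(r)}$, so the Efron–Stein inequality bounds its variance by $ne^{O(r)}$. For small $c$ this is negligible compared with the squared mean. Comparing $V$ with $100\pi^{3/2}n$ therefore distinguishes the two cases for large $n$. ■

### 2.2 Below the Threshold: Two Random Graphs

Fix $\kappa$ as in Theorem 1(b). We use a version of the regular block model (Brito et al., 2016), which Bandeira et al. (2021) used to hide cuts from efficient algorithms. We add auxiliary *groups* and *bundles*. These keep the unrevealed part of the graph exactly balanced during an exploration.

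Let $k$ be a large constant divisible by 4, let $k$ divide $n$, and put $\sigma=k\Delta$. Each vertex has $\Delta$ *slots*, and a graph is a perfect matching of the slots. Divide the vertices into fixed groups of size $k$. A bundle is a set of $\sigma$ slots together with a perfect matching on them.

**The null law $\mathbb P_0$** Partition all slots into bundles uniformly at random. The resulting matching is uniform.

**The planted law $\mathbb P_1$** Each slot first receives a hidden symbol $(y,z)\in\{-1,1\}^2$. Here $y$ is the label of its vertex and $z$ is the label required of the neighbor. Independently in each group, the labels are uniform subject to having sum zero. Each vertex then independently chooses a uniform set of $(\Delta+\kappa)/2$ slots to have $z=y$, and its other slots have $z=-y$. In every group the symbol $(y,z)$ has frequency exactly

$$
p(y,z)=\tfrac14\big(1+\tfrac\kappa\Delta yz\big)>0.
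$$

A bundle is *valid* if its symbol frequencies are exactly $p$ and each of its edges joins some $(y,z)$ to $(z,y)$. Valid bundles exist because $4\mid k$. Given the symbols, choose a uniform partition into valid bundles. Then $\mathbf 1'\mathbf y=0$ and $\mathbf{Ay}=\kappa\mathbf y$.

**Proposition 2** *For a suitable $k$ there is $\delta>0$ with the following property. For all large $n$ divisible by $k$, the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ of any algorithm making at most $\delta n$ queries differ by at most $1/10$.*

For every $\eta>0$, a graph drawn from $\mathbb P_0$ is $\eta$-Ramanujan with probability $1-o(1)$ (Friedman, 2008; see Bordenave, 2020, for the uniform matching model). So Proposition 2 implies Theorem 1(b).

## 3. The Linear Lower Bound

As for the ordinary block model (Mossel et al., 2015), evidence for the planted labels comes from cycles. An exploration of $\delta n$ vertices can find linearly many cycles, and can direct its later queries toward unusually strong correlations. We must therefore control all correlations at once.

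We compare their squares with a nonnegative sum over subgraphs of the explored region. Throughout, $C$ denotes constants that depend only on $\Delta$, $\kappa$ and parameters already fixed. Expectations over explorations are under $\mathbb P_0$.

### 3.1 Steps and Likelihoods

We may assume that the algorithm is deterministic, and we give it a stronger oracle. Initially all groups are *closed*. The *frontier* consists of the slots of open groups that lie in no revealed bundle. There are two kinds of steps.

- A *seed step* opens a chosen closed group.
- A *query step* reveals the bundle of a chosen frontier slot $u$, and opens all groups that meet it. The bundle is listed edge by edge, starting with $u$, and otherwise in random order.

One neighbor query can be simulated by $\Delta+1$ steps. It thus suffices to consider exactly $T=\lfloor\delta n\rfloor$ steps.

Each step defines a *cell*. Its *inputs* $I$ are the slots that leave the frontier, and its *outputs* $O$ are those that join it. A cell is *regular* if it is a seed, or if the slots of its bundle other than $u$ lie in distinct closed groups. Otherwise it is *irregular*. It is *defective* if two slots of its bundle lie in the same closed group. We put $M=2\sigma^2$, which exceeds $|I|+|O|+2$.

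Under $\mathbb P_0$, the rest of the bundle is a uniform sequence of distinct unrevealed slots. Given the past, the following bounds therefore hold at step $t$, as long as $t/n$ is below a small constant:

$$
\begin{aligned}
&\Pr(\text{irregular})\le Ct/n,\\
&\Pr(j\text{ specified slots other than }u\text{ are inputs})\le(C/n)^j,\\
&\Pr(\text{the same event, and the cell is defective})\le(C/n)^{j+1}.
\end{aligned}\tag{1}
$$

Fix symbols $\mathbf x$ for which all revealed bundles are valid. The $N$ unrevealed slots then have frequencies exactly $p$. Let $\xi_N$ be the probability that a uniform sequence of $\sigma$ distinct such slots is valid. The first symbol has law $p$ both with and without conditioning on validity. Hence the probability is still $\xi_N$ when the first slot is prescribed.

Let $\xi>0$ be the corresponding probability for independent symbols of law $p$, and put $\psi=\mathbb 1\{\text{bundle valid}\}/\xi$. The mean of $\psi$ over the next bundle is

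$$
\xi_N/\xi=1+O(1/n),\quad\text{independently of }\mathbf x. \tag{2}
$$

Under $\mathbb P_1$, given $\mathbf x$ and the past, the next bundle is uniform among the valid ones containing $u$, since each has the same number of completions. Define

$$
Z_t(f)=\mathbb E_{\mathbf x}\Big[f(\mathbf x)\prod_{\text{bundles revealed by time }t}\psi\Big],
$$

where $\mathbf x$ has its prior law. The likelihood ratio $\Lambda_t$ of the first $t\le T$ steps then satisfies

$$
\Lambda_t=e^{O(\delta)}Z_t(1),\qquad \Lambda_{t+1}\le C\Lambda_t. \tag{3}
$$

### 3.2 One Step in an Eigenbasis

Let $\mu_+,\mu_-$ be the roots of $b\mu^2-\kappa\mu+1=0$. They are real and distinct. Their larger modulus $\mu$ satisfies $b\mu+1/\mu=|\kappa|$, so our assumption on $\kappa$ says that

$$
b^{-1/2}<\mu<b^{-1/4}.
$$

For functions of one symbol we use the following basis.

| Function | Multiplicity |
|---|---|
| $1$ | 0 |
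| $\varphi_\pm=z-y/(b\mu_\pm)$ | 1 |
| $\varphi_0=yz-\kappa/\Delta$ | 2 |

The nonconstant functions have mean zero under $p$. A *monomial* $f$ on a set of slots is a product of one basis function per slot. We write $\nu(f)$ for its vector of multiplicities, and $|f|$ for its number of nonconstant factors.

For a monomial $f$ on the outputs of a cell, expand

$$
\mathbb E[\psi f\mid\mathbf x_I]=\sum_g c(f,g)\,g(\mathbf x_I)
$$

in monomials $g$ on the inputs. The expectation is over the newly opened groups, and $\psi=1$ for a seed. Groups are independent under the prior. So for any monomial $f_*$ on the remaining frontier,

$$
Z_{t+1}(f_*f)=\sum_g c(f,g)Z_t(f_*g). \tag{4}
$$

**Lemma 3** *For sufficiently large $k$ there is $\varepsilon>0$ such that the following hold.*

*(i) The coefficients $c(f,g)$ are bounded, and they vanish if the total multiplicity of $f$ and $g$ is odd. If the cell is not defective, then $c(1,1)=1$, and $c(f,g)=0$ whenever $|f|+|g|=1$.*

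*(ii) The outputs $h$ of a regular query cell can be given weights $\alpha_h\in(0,1)$, from a fixed set of three values, with $\sum_h\alpha_h^2\le1-\varepsilon$. If the only nonconstant factor of $f$ is at $h$, then*

$$
\Big(\sum_g|c(f,g)|\Big)^2\le(1-\varepsilon)\,\alpha_h^{\nu_h(f)}.
$$

**Proof** Boundedness is clear, and parity follows by negating all symbols. For independent symbols of law $p$, the conditional mean of $\psi$ given any one symbol is 1. In a cell that is not defective, each newly opened group meets the bundle in at most one slot. Averaging the inputs independently under $p$, or all inputs but one, gives the rest of (i).

For (ii), let $u$ have symbol $(y,z)$. Its partner has symbol $(z,y)$. Each of the other $b$ slots at the partner's vertex has a symbol $(z,z')$ with $\mathbb E[z'\mid y,z]=(\kappa z-y)/b$. Substitution shows that $\varphi_\pm$ at such a slot is mapped to $\mu_\pm\varphi_\pm$ at $u$, and $\varphi_0$ is mapped to $-\varphi_0/b$. Give these $b$ slots a common weight $\alpha\in(\mu^2,b^{-1/2})$. Then $b\alpha^2<1$ and $\alpha^2>b^{-2}$.

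Given the first edge of a valid bundle, the symbol at any other position has a law within $O(1/k)$ of $p$. The same holds for a slot, given the symbol of a slot at another vertex of its group. Each of these conditional expectations therefore shrinks functions of mean zero by a factor $O(1/k)$.

One such factor applies to the $O(k)$ remaining outputs that lie in the partner's group or at other vertices of the bundle. Both factors apply to the other $O(k^2)$ outputs. Give these two classes the weights $C/k$ and $C/k^2$, with $C$ large and independent of $k$. They add $O(1/k)$ to $\sum_h\alpha_h^2$. ■

We now fix $k$ and $\varepsilon$, and an integer $m\ge2$ with $4^M(1-\varepsilon)^m\le1/2$.

### 3.3 A Nonnegative Majorant

A *pattern* at a cell assigns 0, 1 or 2 to each input and output. A defective cell also has a *loop*, which receives 0 or 1 and counts as two entries. A pattern is *admissible* if its sum is even and it does not have exactly one nonzero entry. Its weight $w$ is

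- 0 if it is not admissible, and 1 if it is identically zero;
- $\alpha_h^{\nu_h}$ if the cell is regular and the nonzero entries are exactly the input and one output $h$;
- a large constant $K$ in all other cases.

By Lemma 3, for large $K$ and every output monomial $f\ne1$,

$$
\sum_{g:\,c(f,g)\ne0}\frac{|c(f,g)|}{\sqrt{w(\nu(g),\nu(f))}}\le\sqrt{1-\varepsilon}, \tag{5}
$$

where the loop, if present, has value 1.

A cell $\mathsf c$ acts on functions $B$ of the frontier multiplicities by

$$
(\mathcal W_{\mathsf c}B)(\nu_*,\nu_O)=\sum_{\nu_I,\ \text{loop}}w(\nu_I,\nu_O,\text{loop})\,B(\nu_*,\nu_I).
$$

We also need a *ghost* operator, which leaves the frontier unchanged. For regular $\mathsf c$ put $\mathcal G_{\mathsf c}=0$. For irregular $\mathsf c$ put

$$
(\mathcal G_{\mathsf c}B)(\nu_*,\nu_I)=K\sum_{\nu_I',\ \text{loop}}B(\nu_*,\nu_I'),
$$

where the sum is restricted to nonzero admissible patterns $(\nu_I',\nu_I,\text{loop})$. Define

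$$
B_0=1,\qquad B_{t+1}=\mathcal W_{\mathsf c}\big(B_t+\mathbb E_{\mathsf c'}\mathcal G_{\mathsf c'}B_t\big). \tag{6}
$$

Here $\mathsf c$ is the actual next cell, and $\mathsf c'$ has the same conditional law. The ghost term will pay for rare large changes of $Z_t$, including on steps where they do not occur.

Let $B_t(0)$ denote the value at the zero vector. It is nondecreasing in $t$. Appendix A proves that it stays close to 1.

**Lemma 4** *For fixed $K$, we have $\mathbb E\log B_T(0)\to0$ as $\delta\to0$, uniformly over algorithms and large $n$.*

### 3.4 A Supermartingale

For a monomial $f$ on the frontier put

$$
N_t(f)=\Big(\frac{Z_t(f)^2}{B_t(\nu(f))}\Big)^m.
$$

By (4), Lemma 3(i) and induction, the numerator vanishes whenever the denominator does. In that case we set $N_t(f)=0$. The next inequality plays the part that hypercontractivity (Bonami, 1970) plays for symmetric increments.

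**Lemma 5** *If $r,\bar r,s\ge0$ and $x^2\le4^{-m}rs$, then*

$$
\frac{(1+x)^{2m}}{(1+r+\bar r)^m}\le\frac{1+2mx+r}{(1+\bar r)^m}+(2^m+1)s^m.
$$

**Proof** If $s\le1$ and $|x|\le1$, then $(1+x)^{2m}\le1+2mx+4^mx^2\le1+2mx+r$.

If $s\le1$ and $|x|>1$, then $2m|x|\le r$, so the first term on the right is nonnegative. The left side is at most $(4x^2/r)^m\le s^m$.

If $s>1$, then $(1+x)^2\le2s(1+r)$, so the left side is at most $2^ms^m$. Also $2m|x|\le r+s$, so the first term on the right is at least $-s^m$. ■

We combine the $N_t(f)$ with weights that depend on $|f|$. Their shape is suggested by the Fourier level bounds that Kapralov and Krachun (2019) used for streaming algorithms. For constants $a,\delta_0>0$ put $q=\delta_0n$ and

$$
\omega_t(\ell)=e^{-a(\ell+1)t/q}\sqrt{\frac{\ell!}{(Mq)^\ell}},\qquad
\Phi_t=\sum_f\omega_t(|f|)N_t(f).
$$

The sum is over all monomials on the frontier, and $\Phi_0=1$.

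**Lemma 6** *If $K$ and $a$ are large, and then $\delta_0$ is small, $(\Phi_t)_{t\le q}$ is a supermartingale under $\mathbb P_0$.*

**Proof** Condition on the first $t$ steps. Say that a *source* $f'$ on the old frontier and a *target* $f$ are *linked* by a cell if they agree outside $I\cup O$ and, unless the cell is defective, have together at least two nonconstant factors on $I\cup O$.

*Targets with a nonconstant output factor.* By (4), (5) and (6),

$$
N_{t+1}(f)\le(1-\varepsilon)^m\sum_{f'\text{ linked to }f}N_t(f'). \tag{7}
$$

*Other targets.* A seed step leaves their values unchanged. In a query step, fix a monomial $f$ on the old frontier that is constant at $u$. Set $N_{t+1}(f)=0$ if one of its nonconstant slots leaves the frontier. For every possible cell $\mathsf c$, define

$$
Y=Z_t\big(f\cdot(\mathbb E[\psi\mid\mathbf x_I]-1)\big).
$$

Then $Y=0$ for regular cells, and $\mathbb EY=O(1/n)Z_t(f)$ by (2). If $f$ survives the step, then with $\nu=\nu(f)$,

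$$
Z_{t+1}(f)=Z_t(f)+Y,\qquad
B_{t+1}(\nu)\ge B_t(\nu)+\mathcal G_{\mathsf c}B_t(\nu)+\mathbb E_{\mathsf c'}\mathcal G_{\mathsf c'}B_t(\nu).
$$

Expand $Y$ as a combination of terms $Z_t(f')$. At a slot where $g$ is nonconstant, either $f$ or any given monomial in the expansion of $fg$ is nonconstant. So Lemma 3(i) shows that each $f'$ occurring is linked to $f$, and that $KB_t(\nu(f'))$ is a term of $\mathcal G_{\mathsf c}B_t(\nu)$. For large $K$ this gives

$$
Y^2\le4^{-m}\,\mathcal G_{\mathsf c}B_t(\nu)\,\max_{f'}N_t(f')^{1/m}.
$$

If $Z_t(f)\ne0$, apply Lemma 5 with

$$
x=\frac{Y}{Z_t(f)},\qquad r=\frac{\mathcal G_{\mathsf c}B_t(\nu)}{B_t(\nu)},\qquad \bar r=\mathbb Er,\qquad s^m=\frac{\max_{f'}N_t(f')}{N_t(f)},
$$

taking $s=0$ for regular cells. Averaging yields

$$
\mathbb EN_{t+1}(f)\le\Big(1+\frac Cn\Big)N_t(f)+C\,\mathbb E\Big[\mathbb 1\{\mathsf c\text{ irregular}\}\sum_{f'\text{ linked to }f}N_t(f')\Big]. \tag{8}
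$$

If $Z_t(f)=0$, then (8) follows directly from the bound on $Y^2$.

*Collecting coefficients.* Insert (7) and (8) into $\mathbb E\Phi_{t+1}$, and fix a source $f'$ with $|f'|=\ell$. We bound the coefficient of $N_t(f')$ in units of $\omega(\ell)$, where $\omega=\omega_{t+1}$. Each cell links $f'$ to a bounded number of targets. All sizes are at most $Mq$. In this range $\omega$ is nonincreasing, and

$$
\frac{\omega(\ell+2)}{\omega(\ell)}\le\frac{\ell+2}q,\qquad
\frac{\omega(\ell-i)}{\omega(\ell)}\le C_a\Big(\frac q\ell\Big)^{i/2}\quad(1\le i\le\min(\ell,M)).
$$

Only constants written $C_a$ depend on $a$. Let $j$ be the number of inputs other than $u$ at which $f'$ is nonconstant. By (1), a given value $j\ge1$ has probability at most $(C\ell/n)^j$.

Suppose first that $f'$ is nonconstant at $u$. Then it never appears in the first term of (8). Regular cells contribute at most $4^M(1-\varepsilon)^m\le1/2$. Irregular cells contribute as follows.

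- For $j\ge1$, the contribution is at most $C_a(\ell/n)^j(q/\ell)^{(j+1)/2}\le C_a\delta_0$.
- For $j=0$ without a defect, targets have size at least $\ell$, and the contribution is at most $C\delta_0$.
- For $j=0$ with a defect, it is at most $C_a\sqrt q/n\le C_a\delta_0$.

The total is at most 1 for small $\delta_0$.

Suppose next that $f'$ is constant at $u$, or that the step is a seed. Its own term contributes $1+C/n$. The other contributions are as follows.

- For $j=0$, either the targets have size at least $\ell+2$ or the cell is defective. The contribution is at most $C(\ell+1)/q$.
- For $j=1$, either the targets have size at least $\ell$ or the cell is defective. It is at most $C\ell/n+C_a\ell\sqrt q/n^2\le C_a\delta_0\ell/q$.
- For $j\ge2$, it is at most $C_a(\ell/n)^j(q/\ell)^{j/2}\le C_a\delta_0\ell/q$.

Choosing $a$ large and then $\delta_0$ small makes the total at most $e^{a(\ell+1)/q}$. In both cases the coefficient of $N_t(f')$ is at most $\omega_t(\ell)$. ■

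### 3.5 Proof of Proposition 2

Fix $K,a,\delta_0$ as in Lemma 6, and let $\beta\in(0,1)$ be small. Let $\mathcal E$ be the event $B_T(0)\le e^\beta$. By Lemma 4, $\mathbb P_0(\mathcal E^c)\le\beta$ if $\delta<\delta_0$ is small enough.

Keeping only the term $f=1$ of $\Phi_t$ and using (3), we get

$$
\Lambda_t^{2m}\le e^{O(\delta)}B_t(0)^m\,\Phi_t\qquad(t\le T). \tag{9}
$$

Lemma 6 and Jensen's inequality give $\mathbb E[\Lambda_T^2\mathbb 1_{\mathcal E}]\le e^{\beta+O(\delta)}$.

Let $\tau$ be the first time at which $B_t(0)>e^\beta$. Let $\Lambda^*$ be the maximum of $\Lambda_t$ over $t\le T$ with $t<\tau$. By (9) and the maximal inequality for nonnegative supermartingales, $\mathbb P_0(\Lambda^*>v)\le Cv^{-2m}$. Thus $\Lambda^*$ has a bounded second moment. By (3) and the Cauchy–Schwarz inequality,

$$
\mathbb P_1(\mathcal E^c)=\mathbb E[\Lambda_\tau\mathbb 1\{\tau\le T\}]\le C\,\mathbb E[\Lambda^*\mathbb 1_{\mathcal E^c}]\le C\sqrt\beta.
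$$

Consequently

$$
\mathbb E[(\Lambda_T-1)^2\mathbb 1_{\mathcal E}]\le e^{\beta+O(\delta)}-2\mathbb P_1(\mathcal E)+1=O(\sqrt\beta+\delta).
$$

Both laws give $\mathcal E^c$ small probability. So the total variation distance between the two transcripts is at most 1/10 when $\beta$, and then $\delta$, are small. ■

## 4. Implications for Cuts and Their Relaxations

To obtain simple graphs, delete loops and keep one copy of each repeated edge. A query to the resulting graph is simulated by one query to the original.

Under $\mathbb P_0$ all slots are exchangeable, and under $\mathbb P_1$ slots with the same symbol are. So one prescribed pair of slots is matched with probability $O(1/n)$, and two disjoint pairs with probability $O(1/n^2)$. The expected number of deleted edges is therefore $O(1)$. Deleting edges increases neither mc nor spec.

For negative $\kappa$ we thus have, with probability $1-o(1)$,

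$$
\mathrm{mc}\ge\tfrac n4(\Delta+|\kappa|-o(1))\ \text{ under }\mathbb P_1,\qquad
\mathrm{spec}\le\tfrac n4(\Delta+2\sqrt b+o(1))\ \text{ under }\mathbb P_0. \tag{10}
$$

### 4.1 The Max-Cut Problem

**Theorem 7** *Approximating $\mathrm{mc}(G)$ within ratio 0.867 on simple graphs of maximum degree 90 requires $\Omega(n)$ queries.*

**Proof** Take $\Delta=90$ and $\kappa=-32$. This is allowed because $2\sqrt{89}<32<\theta_{90}=32.04\ldots$.

Fix a labeling, and expose the null matching one edge at a time. Always start from a side that holds at least half of the $N$ unmatched slots. The new edge is then cut with probability at most $N/(2(N-1))$. For fixed $s>0$, the cut size $X$ therefore satisfies

$$
\mathbb Ee^{sX}\le n^{O(1)}\Big(\frac{1+e^s}2\Big)^{45n}.
$$

The relative entropy of $(1+\gamma)/2$ with respect to $1/2$ is at least $\gamma^2/2+\gamma^4/12$. Chernoff's bound gives

$$
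\Pr\Big(X\ge\tfrac{1+\gamma}2\,45n\Big)\le n^{O(1)}e^{-45n(\gamma^2/2+\gamma^4/12)}.
$$

For $\gamma=0.1752$ we have $45(\gamma^2/2+\gamma^4/12)>0.694>\log2$. A union bound over labelings shows that $\mathrm{mc}\le\frac n4\cdot90\cdot1.1752$ under $\mathbb P_0$, with probability $1-o(1)$.

Finally, $90\cdot1.1752/122<0.867$. By (10), an approximation within ratio 0.867 would distinguish the two laws with advantage $1/3-o(1)$, contrary to Proposition 2. ■

### 4.2 The Cascade of Relaxations

**Theorem 8** *Let $Q$ be any graph parameter with $\mathrm{mc}\le Q\le\mathrm{spec}$. Approximating $Q$ within ratio 0.89 on simple graphs of maximum degree 168 requires $\Omega(n)$ queries.*

**Proof** Take $\Delta=168$ and $\kappa=-50$, noting that $\theta_{168}=50.05\ldots$. Apply (10) and Proposition 2, with $(168+2\sqrt{167})/218<0.8893$. ■

This covers the SDP value. It also covers every level of the cascade, for any rule of choosing $\mathbf W$ with $\mathbf 1$ in its column space.

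The constant is almost the best that nearly Ramanujan graphs can give. With $x=b^{1/4}$,

$$
9(\Delta+2\sqrt b)-8(\Delta+\theta_\Delta)=(x^2-4x+1)^2\ge0.
$$

Consider regular graphs whose SDP value exceeds $\frac n4(\Delta+2\sqrt b)$ by a fixed factor larger than 9/8. By Theorem 1(a), they can be distinguished from $\eta$-Ramanujan graphs, for small $\eta$, with sublinearly many queries. Our bound of 0.8893 is within 0.0005 of $8/9$.

### 4.3 Cuts Close to One Half

If a fraction $1/2+\epsilon$ of the edges can be cut, a polynomial-time algorithm cuts a fraction $1/2+\Omega(\epsilon/\log(1/\epsilon))$ (Charikar and Wirth, 2004). With $o(n)$ queries, the advantage over one half suffers at least a quadratic loss.

**Theorem 9** *For every sufficiently small $\epsilon>0$, distinguishing $\mathrm{mc}(G)\ge(\frac12+\epsilon)|E|$ from $\mathrm{spec}(G)\le(\frac12+5\epsilon^2)|E|$ on simple graphs $G$ with edge set $E$ and maximum degree $O(\epsilon^{-4})$ requires $\Omega(n)$ queries. The constant in $\Omega(n)$ depends on $\epsilon$.*

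**Proof** Take $\Delta=\lfloor(2.1\epsilon)^{-4}\rfloor$, and let $-\kappa$ be the largest integer below $\theta_\Delta$ with the parity of $\Delta$. As $\epsilon\to0$, we have $|\kappa|/(2\Delta)\sim1.05\epsilon$ and $\sqrt b/\Delta\sim4.41\epsilon^2$. Apply (10) and Proposition 2. ■

### 4.4 The Normalized Cut

For positive $\kappa$, the planted bisection has normalized cut cost $1-\kappa/\Delta$. Under $\mathbb P_0$, the spectral lower bound on the normalized cut is at least $1-2\sqrt b/\Delta-o(1)$ with high probability. Taking $\Delta=25$ and $\kappa=13<\theta_{25}=13.05\ldots$ gives the following.

**Corollary 10** *For 25-regular multigraphs, it requires $\Omega(n)$ queries to distinguish those having a bisection of normalized cut cost 0.48 from those whose spectral relaxation has value at least 0.608.*

## 5. Conclusions

On bounded-degree graphs, the Goemans–Williamson ratio cannot be reached without reading a constant fraction of the input. The same is true of an accurate estimate of the SDP value. This limits every method of choosing aggregated constraints or a subspace, however much computation it uses.

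We have not determined the best max-cut ratio attainable with $o(n)$ queries. Better upper bounds on the maximum cut of random regular graphs would lower the constant 0.867 with no change to Section 3. We also leave open whether the SDP value can be approximated within any ratio below 8/9 on all bounded-degree graphs with $o(n)$ queries. Theorem 1(a) treats only the gap problem in which one side is regular and nearly Ramanujan.

## Appendix A. Proof of Lemma 4

### A.1 Reduction to Connected Configurations

Before each real query step, draw an independent ghost bundle from the same conditional law. The algorithm does not see it. If it is irregular, insert a *ghost cell*. The inputs of this cell are the frontier slots of the ghost bundle, and its outputs are new copies of the same slots.

The real and ghost cells form a multigraph $H$. Each output is an edge leading to the next cell that takes it as an input, and it *dangles* if there is none. Defective cells carry their loops. There are at most $2T$ cells, each of degree at most $M$.

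The edge that brings the queried slot into a cell is *primary*. Other inputs, and loops, are *chance edges*. The primary edges form a forest.

A *configuration* assigns multiplicities to the edges of $H$, is zero on dangling edges, and is admissible at every cell. Its weight is the product of its pattern weights, where a nonzero pattern at a ghost cell has weight $K+1$. Let $\Sigma$ be the total weight of the nonzero configurations with connected support. We claim that

$$
\log B_T(0)\le\mathbb E[\Sigma\mid\text{real transcript}]. \tag{11}
$$

To see this, expand (6). A term selects at each step either the identity or one ghost bundle, and then selects patterns that are nonzero at every selected ghost. Its value is the product of the pattern weights and of the probabilities of the selected ghosts.

Each connected component of its support, taken with its own ghosts, is again such a term. The value factors over components, and the components determine the term. Hence $B_T(0)$ is at most the exponential of the sum of the connected terms.

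That sum is at most the right side of (11). Indeed, the ghosts are independent given the real transcript, and a ghost that is drawn is either selected, with weight $K$, or passed unchanged, with weight 1.

It remains to show that $\mathbb E\Sigma\to0$. The support of a nonzero configuration has minimum degree at least two, so it contains a cycle. For a small constant $\chi>0$, chosen in Section A.3, call the configuration *dense* if more than a fraction $\chi$ of the cells of its support are irregular. Otherwise call it *sparse*.

### A.2 Dense Configurations

We count connected subgraphs of $H$ that contain a cycle and have $\ell$ cells, of which $i$ are irregular. Suppose that the primary edges of such a subgraph form $s$ trees, and that it has $e$ chance edges. Then $e\ge s$. Let $i_0$ of its irregular cells have no chance input or loop in the subgraph, so that $e+i_0\ge i$.

Extend the primary forest to a spanning tree, and describe the subgraph by the following data.

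- The shape of the spanning tree, the types of its cells, and the input and output positions in use. There are at most $C^\ell$ choices.
- The step number of the earliest cell in each primary tree. There are at most $T^s$ choices.
- The output ends of the remaining $e-s+1$ chance edges. There are at most $(M\ell)^{e-s+1}$ choices.

Given a description, each of its cells is identified before its bundle is drawn, either by its step number or by its primary input. The slots that it must take as chance inputs are also identified by then. Applying (1) in time order, the description is realized with probability at most $(C/n)^e(C\delta)^{i_0}$.

Since $\ell\le2T$ and $e\le M\ell$, the expected number of these subgraphs is at most

$$
C^\ell\,\delta^s(\ell/n)^{e-s}\delta^{i_0}\le C^\ell\delta^{\,i},
$$

with $C$ enlarged in the last step. The configurations on one subgraph have total weight at most $C^\ell$. The dense configurations therefore contribute at most $\sum_{\ell\ge1}(C\delta^\chi)^\ell$ to $\mathbb E\Sigma$. This tends to zero with $\delta$.

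### A.3 Sparse Configurations

Regard an edge of multiplicity $\nu$ as $\nu$ strands. In an admissible pattern, no entry exceeds half of the sum. The strand ends at each cell can therefore be paired so that no pair belongs to a single edge end. This decomposes a configuration into closed non-backtracking walks.

Call a passage of a walk through a cell *straight* if it connects the input of a regular cell with an output $h$. Choose $\lambda\in(1,2)$ with $\lambda^2\sqrt{1-\varepsilon}<1$, and a small constant $\zeta\le\min_h\alpha_h$. Give a straight passage the weight $\lambda\alpha_h$, and any other passage the weight $\zeta$. For a closed walk $P$ of length $|P|$, let $v(P)$ be the product of these weights, and put $\tilde v(P)=\lambda^{|P|}v(P)$.

**Removing the large weights** Call a cell of the support *special* unless it is regular with one nonzero input and one nonzero output. At each cell, consider the number of nonzero outputs minus the number of nonzero inputs. These differences sum to zero. They are at least 1 at special regular cells, at least $-M$ at irregular cells, and zero elsewhere.

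A sparse configuration on $\ell$ cells thus has at most $(M+1)\chi\ell$ special cells. Replacing the weight of a special cell by its passage weights loses a factor of at most $(K+1)\zeta^{-M}$. Every other cell gains a factor of at least $\lambda$. So if $\chi$ is small in terms of $\zeta$, the weight of a sparse configuration is at most the product of $v(P)$ over its walks.

**A norm bound** Let $\mathbf U$ be the non-backtracking transition matrix on the directed edges of $H$, with entries equal to $\lambda$ times the passage weights. Write $\mathbf U=\mathbf U_0+\mathbf U_1$, where $\mathbf U_0$ contains the straight passages.

Distinct regular cells have distinct inputs and disjoint sets of outputs. By Lemma 3(ii), the part of $\mathbf U_0$ that moves forward in time has norm at most $\lambda^2\sqrt{1-\varepsilon}<1$. The backward part is its transpose. Also $\|\mathbf U_1\|\le2M\zeta$. For small $\zeta$, it follows that $\|\mathbf U\|$ is bounded away from 1 for every possible $H$. This is where the threshold $b\mu^4<1$ is used.

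**From configurations to cycles** A closed walk cannot consist only of straight passages, since these preserve the direction of time. The closed walks through a given cell therefore have total $\tilde v$-weight at most

$$
2M\,\big\|(\mathbf I-\mathbf U)^{-1}-(\mathbf I-\mathbf U_0)^{-1}\big\|=O(\zeta).
$$

Fix $\zeta$ so that this is at most $\frac12\log\lambda$, and then fix $\chi$.

We next use the tree estimate from cluster expansions (Kotecký and Preiss, 1986). The connected multisets of closed walks that contain a given walk $P$ have total $v$-weight at most $\tilde v(P)$. To verify this, root a spanning tree of their intersection graph at $P$, and use induction on its depth. The induction step is

$$
v(P)\prod_{\mathsf c\in P}\ \prod_{P'\ni\mathsf c}\frac1{1-\tilde v(P')}\le v(P)\,\lambda^{|P|}.
$$

The sparse configurations thus have total weight at most $\sum_P\tilde v(P)$.

Every closed non-backtracking walk has a consecutive segment that is a simple cycle, possibly a loop or a pair of parallel edges. The remainder of the walk starts and ends at one cell of that cycle. By the norm bound, the possible remainders have total weight at most $C$. The sparse configurations therefore have total weight at most

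$$
C\sum_{P\text{ simple cycle}}|P|\,\tilde v(P). \tag{12}
$$

**Closing a cycle** Loops contribute $O(T/n)$ to the expectation of (12). For any other simple cycle, both of its edges at its latest cell are inputs of that cell. The rest of the cycle is a path between two frontier edges, and this path exists before the bundle of that cell is drawn. By (1), the path is closed with conditional probability at most $C/n$ if one of its ends is the queried slot, and at most $C/n^2$ otherwise.

The sums over such paths, weighted by length, are bounded by entries of

$$
\mathbf F=\sum_{j\ge0}(j+2)\mathbf U^j,
$$

formed on the final graph $H$. This nonnegative matrix has bounded norm and dimension $O(T)$, so $\mathbf 1'\mathbf F\mathbf 1\le CT$ for every $H$. Each edge is the queried one for at most two draws, one ghost and one real. Summing the conditional expectations over all draws bounds the expectation of (12) by

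$$
\frac{CT}n+C\Big(\frac1n+\frac T{n^2}\Big)\mathbb E[\mathbf 1'\mathbf F\mathbf 1]\le C\delta.
$$

Together with Section A.2 and (11), this proves Lemma 4. ■
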